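# The Price of Estimated Weights in High-Dimensional Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider linear regression in which the variance of a response is specified as a function of its mean, and nothing else is known about the independent errors. The variance function may vanish and the dimension may grow. We show that the attainable accuracy is described by a fixed point equation, in which each variance is maximized over one standard error of the corresponding fitted value. For every fixed design without high leverage points, a polynomial time estimator attains the resulting covariance and no estimator improves on it, up to constants in the normalized quadratic risk. For sparse models with Gaussian covariates we obtain the minimax rate and bounds for sign recovery. The efficiency of generalized least squares is unattainable in important cases. For the variance function $|\mu|^{2\gamma}$, estimating the weights costs a power of the sample size if $1/2<\gamma<1$, and exactly a factor two if $\gamma=1/2$.

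Keywords: heteroscedasticity, high-dimensional data, minimax risk, oracle property, quasi-likelihood.

2020 Mathematics Subject Classification: primary 62J05; secondary 62C20.

## 1. INTRODUCTION

When the variance of a response depends on its mean, the weights of the generalized least squares (GLS) estimator depend on the unknown parameter. Classical theory says that estimating them costs nothing to first order (Jobson and Fuller (1980), Carroll and Ruppert (1982)). This remains true if only the mean and the variance are specified (McCullagh (1983)), and even if the variance function is estimated nonparametrically (Chiou and Müller (1999)). The cost appears in second order terms (Carroll et al. (1988)).

Wagener and Dette (2013) carried this principle over to sparse high-dimensional models. Their weighted adaptive Lasso behaves like the GLS estimator of an oracle who knows the variances and the $k$ relevant covariates, provided that $k^5/n\to0$ and the variance function is smooth and bounded away from zero. Sharpnack and Kolar (2014) obtained related results for log-linear variances. A positive lower bound, however, excludes the situations in which weighting helps most. It also excludes two of the four variance functions simulated by Wagener and Dette, where the standard deviation is proportional to the mean or to its square root.

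Less is known about variances that vanish. Jia et al. (2013) studied sign consistency of the unweighted Lasso under Poisson-like variance. Baraud and Chen (2020) gave Hellinger risk bounds for regression in a specified exponential family. Closest to our work are Baby et al. (2023), who treated Gaussian covariates and errors with standard deviation $|f^Tx|$, where $f$ is unknown. By iterating weighted least squares with regularized weights they obtained the squared error $1/n+(k/n)^2$ up to logarithms, which is again the rate for known weights. Unknown variances unrelated to the covariates lead to a different problem (see Compton and Schramm (2026)).

Here we determine what estimated weights cost. For a variance function $\sigma^2(|\mu|)$ increasing in $|\mu|$, the GLS covariance $(\sum_i x_ix_i^T/\sigma^2(|x_i^T\beta_0|))^{-1}$ has to be replaced by the solution $\Gamma$ of
$$
\Gamma^{-1}=\sum_{i=1}^n\frac{x_ix_i^T}{\sigma^2\big(|x_i^T\beta_0|+(x_i^T\Gamma x_i)^{1/2}\big)} .
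$$
We prove matching nonasymptotic upper and lower bounds in terms of $\Gamma$, with constants that do not depend on the dimension or the design. The two matrices can have different orders of magnitude. In particular, the principle that estimated weights are free fails by a polynomial factor for every power function strictly between the two simulated by Wagener and Dette. We know of no earlier result of either kind.

Section 2 introduces the model and the matrix $\Gamma$. Section 3 contains the results for arbitrary designs. Section 4 treats sparse models with Gaussian covariates and makes the comparison with the oracle explicit. All proofs are given in the Appendix.

## 2. PRELIMINARIES

Let $x_1,\dots,x_n$, $n\ge3$, be nonzero deterministic vectors spanning $\mathbb R^k$. We observe independent random variables with
$$
\mathrm E[Y_i]=x_i^T\beta,\qquad \operatorname{Var}(Y_i)\le\sigma_i^2(x_i^T\beta), \tag{2.1}
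$$
and denote the set of all such laws by $\mathcal P(\beta)$. Requiring equality in (2.1) makes no difference, because missing variance can be supplied on an event of arbitrarily small probability. The functions $\sigma_i$ are known and satisfy the following condition.

(i) Each $\sigma_i\ge0$ is continuous and positive outside the origin. There are constants $A\ge1$ and $\gamma\in[0,1]$ such that
$$
\sigma_i(s)\le A\,\sigma_i(t)\max\{1,|s/t|\}^{\gamma}\qquad(s\in\mathbb R,\ t\ne0).
$$

This covers $|t|^\gamma$, all continuous functions lying between two positive constants, and positive linear combinations of these. Put
$$
V_i(\mu,r)=\max_{|t-\mu|\le r}\sigma_i^2(t).
$$
Applying (i) at an endpoint $t=\mu\pm r$ with $|t|=|\mu|+r$ gives, for $r>0$,
$$
V_i(\mu',r')\le A^2\max\Big\{1,\frac{r'+|\mu'-\mu|}{r}\Big\}^{2\gamma}V_i(\mu,r). \tag{2.2}
$$
For $\beta_0\in\mathbb R^k$ we call a positive definite matrix $\Gamma$ a *feasible covariance* if
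$$
\Gamma^{-1}=\sum_{i=1}^n\frac{x_ix_i^T}{v_i^*},\qquad v_i^*=V_i(x_i^T\beta_0,\delta_i),\qquad \delta_i=(x_i^T\Gamma x_i)^{1/2}. \tag{2.3}
$$
Setting $\delta_i=0$ in the sum gives the GLS information matrix $D$.

**Lemma 2.1.** *If* (i) *holds with $\gamma<1$, then* (2.3) *has a solution. Any two solutions satisfy $\Gamma'\preceq A^{2/(1-\gamma)}\Gamma$, so the solution is unique if $A=1$.*

We fix one solution. Its leverages $\tau_i=\delta_i^2/v_i^*$ sum to $k$. For $\beta_0=0$ and $\sigma_i(t)=|t|^\gamma$ they are the $\ell_{2-2\gamma}$ Lewis weights of the design (Lewis (1978), Cohen and Peng (2015)). Risks will be evaluated on the neighborhood
$$
\mathcal N=\Big\{\beta:\ \sum_{i=1}^n\tau_i\exp\Big(\frac{(x_i^T(\beta-\beta_0))^2}{4\delta_i^2}\Big)\le6k\Big\},
$$
where a typical mean is within a few standard errors of its value at $\beta_0$. With $\|z\|_M^2=z^TMz$, the Cauchy–Schwarz and Jensen inequalities show that
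$$
\{\|\beta-\beta_0\|^2_{\Gamma^{-1}}\le1\}\subset\mathcal N\subset\{\|\beta-\beta_0\|^2_{\Gamma^{-1}}\le8k\}. \tag{2.4}
$$
Throughout, $Z$ is standard normal. The positive constants $c,C$ may change from line to line, and depend only on $A$, $\gamma$ and the constant $\kappa$ below.

## 3. ARBITRARY DESIGNS

In this section (i) holds with $\gamma<1$. The upper bound needs two further conditions.

(ii) $\max_i\tau_i\le(\log n)^{-C_1}$ for a sufficiently large $C_1=C_1(A,\gamma,\kappa)$.

(iii) Numbers $R,\kappa>0$ are known such that $\|\beta\|_2\le R$ on $\mathcal N$ and $R^2\le n^\kappa\lambda_{\min}(\Gamma)$.

Condition (ii) is the usual requirement of small leverages, with a logarithmic rate (compare condition (xi) of Wagener and Dette (2013)). For $\sigma_i(t)=|t|^\gamma$ we have $\tau_i\le\delta_i^{2-2\gamma}$, so it holds once the standard errors are polylogarithmically small. Condition (iii) is a crude bound that is only used to start the algorithm.

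The estimator maintains an interval $[m_i-\varrho_i,m_i+\varrho_i]$ for each mean and weights by the largest variance on that interval. It combines reweighting on fresh subsamples, as in Baby et al. (2023), with the median device of Nemirovsky and Yudin (1983).

Fix $q\in[1,\log(en)]$, let $C_0=C_0(A,\gamma)$ be sufficiently large, and put
$$
\varepsilon=\frac{1-\gamma}5,\qquad q_j=8q\Big(\frac{48}{\varepsilon}\Big)^j,\qquad \lambda_j=(C_0q)^{(1-\varepsilon)^{-j}}\qquad(j\ge0).
$$
Let $J$ be the smallest $j$ with $\lambda_j\ge4A^2n^\kappa$. For $1\le j\le J$, stage $j$ has $B_j$ blocks, where $B_j$ is the smallest odd integer with $B_j\ge q_j$. Each of these blocks has probability $\pi_j=2^{-j-1}/B_j$. Stage $0$ has one block, with the remaining probability $\pi_0\ge1/2$. Every index $i$ is assigned to one block according to these probabilities, independently of the other indices and of the data.

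Start with $m_i=0$ and $\varrho_i=R\|x_i\|_2$. For $j=J,\dots,0$ set $v_i=V_i(m_i,\varrho_i)$ and compute, for each block $\mathcal B$ of stage $j$,
$$
G_{\mathcal B}=\Big(\sum_{i\in\mathcal B}\frac{x_ix_i^T}{v_i}\Big)^{-1},\qquad \widehat\beta_{\mathcal B}=G_{\mathcal B}\sum_{i\in\mathcal B}\frac{x_iY_i}{v_i}.
$$
If $j\ge1$, update all $n$ intervals by
$$
m_i=\operatorname{median}_{\mathcal B}\,x_i^T\widehat\beta_{\mathcal B},\qquad \varrho_i=\lambda_j\max_{\mathcal B}(x_i^TG_{\mathcal B}x_i)^{1/2}.
$$
The estimator $\widehat\beta$ is the fit of stage $0$, or $0$ if some inverse does not exist. It requires polylogarithmically many least squares fits and uses neither $\beta_0$ nor $\Gamma$.

**Theorem 3.1.** *Under* (i)–(iii) *there is an event $\mathcal E$, determined by the partition, with $P(\mathcal E)\ge1-1/n$, such that for all $\beta\in\mathcal N$, all laws in $\mathcal P(\beta)$ and all $\alpha\in\mathbb R^k$*
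$$
\mathrm E\big[1_{\mathcal E}\|\widehat\beta-\beta\|_{\Gamma^{-1}}^2\big]\le Cq^{1/\varepsilon}k, \tag{3.1}
$$
$$
\mathrm E\big[1_{\mathcal E}(\alpha^T(\widehat\beta-\beta))^2\big]\le Cq^{1/\varepsilon}k^{1/q}\,\alpha^T\Gamma\alpha. \tag{3.2}
$$

**Theorem 3.2.** *Assume* (i)*. For every positive definite $M$ and every estimator $\tilde\beta$ there are $\beta\in\mathcal N$ and a law in $\mathcal P(\beta)$ such that*
$$
P\big(\|\tilde\beta-\beta\|_M^2\ge ck\det(M\Gamma)^{1/k}\big)\ge1/2 .
$$

Taking $q=1$ and $M=\Gamma^{-1}$ shows that the local minimax error in the squared norm $\|\cdot\|^2_{\Gamma^{-1}}$ has exact order $k$. One estimator attains this order simultaneously at all $\beta_0$ satisfying (ii) and (iii).

With $q=\log(ek)$, inequality (3.2) gives the variance $\alpha^T\Gamma\alpha$ for every linear combination, up to a power of $\log(ek)$. The next result is the corresponding converse.

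**Theorem 3.3.** *Assume* (i) *and let $\tilde a$ be any estimator of $\alpha^T\beta$.*

(a) *For some $\beta\in\mathcal N$ and some law in $\mathcal P(\beta)$, we have $(\tilde a-\alpha^T\beta)^2\ge c^k\alpha^T\Gamma\alpha$ with probability at least $1/2$.*

(b) *For some $\beta\in\mathcal N$ and some law with means $x_i^T\beta$ and covariance matrix $\preceq\operatorname{diag}(\sigma_i^2(x_i^T\beta))$, we have $(\tilde a-\alpha^T\beta)^2\ge c\,\alpha^T\Gamma\alpha/\log n$ with probability at least $1/8$.*

Part (b) allows dependent errors, as in the Gauss–Markov model. We have not proved it for independent errors and growing $k$.

**Remark 3.1.** In a sparse model with $p>n$ covariates, let $x_i$ consist of the $k$ relevant ones. Apply the procedure after any selection method, for example the unweighted adaptive Lasso. Then (3.1) and (3.2) hold with $\mathcal E$ intersected with the event of correct selection. The lower bounds hold even if the support is known.

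**Remark 3.2.** The matrices $\Gamma$ and $D^{-1}$ already differ for a straight line. Let $n$ be even, $x_i=(1,(2i-1-n)/n)^T$, $\beta_0=(0,1)^T$ and $\sigma_i(t)=|t|^\gamma$ with $1/2<\gamma<1$. Both matrices are diagonal by symmetry. Equation (2.3) gives $\Gamma_{22}\asymp1/n$ and $\Gamma_{11}^{-1}\asymp n\Gamma_{11}^{1/2-\gamma}$. Thus $\Gamma_{11}\asymp n^{-2/(3-2\gamma)}$, whereas $(D^{-1})_{11}\asymp n^{-2\gamma}$.

**Remark 3.3.** Wagener and Dette (2013) assume identically distributed standardized errors. Our upper bounds apply to that submodel. Our lower bounds concern the quasi-likelihood model (2.1), and their least favorable laws lie outside the submodel. Within it, the spread of the responses carries additional information about $\beta$, which GLS does not use.

## 4. SPARSE MODELS WITH GAUSSIAN COVARIATES

Now let the pairs $(x_i,Y_i)$ be i.i.d. with $x_i\sim N(0,I_p)$. Suppose that (2.1) holds conditionally on $x_i$, with $\sigma_i=\sigma$ and $\sigma(1)=1$. We assume (i) and allow $\gamma=1$. For $2\le k\le p$ let
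$$
\Theta=\{\beta\in\mathbb R^p:\ \|\beta\|_0\le k,\ 1\le\|\beta\|_2\le2\},\qquad s=k\log(ep/k).
$$
Observations with mean near zero say little about the length of $\beta$, so we study its direction $\omega=\beta/\|\beta\|_2$. The scalar analog of (2.3) is
$$
n\,r_n^2\,\mathcal I(r_n)=s,\qquad\text{where}\quad\mathcal I(r)=\mathrm E[1/V(Z,r)]. \tag{4.1}
$$
All suprema below also extend over the admissible error laws.

**Theorem 4.1.** *If $n\ge Cs$, then* (4.1) *has a solution $r_n\in(0,1]$, and the following statements hold.*

(a) *We have*
$$
c\,r_n^2\le\inf_{\tilde\omega}\sup_{\beta\in\Theta}\mathrm E\|\tilde\omega-\omega\|_2^2\le C\,r_n^2 .
$$

(b) *Suppose that all nonzero coefficients of $\beta\in\Theta$ have modulus at least a known $b$. Some estimator recovers $\operatorname{sign}(\beta)$ with error probability at most $C\log(ep)/(nb^2\mathcal I(r_n))$. If $nb^2\mathcal I(r_n)\le c\log(ep/k)$, every estimator has maximal error probability at least $1/4$.*

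*Both upper bounds are attained in polynomial time.*

For $\sigma(t)=|t|^\gamma$, equation (4.1) yields
$$
r_n^2\asymp\begin{cases}s/n,&0\le\gamma<1/2,\\ s/(n\log(n/s)),&\gamma=1/2,\\ (s/n)^{2/(3-2\gamma)},&1/2<\gamma\le1.\end{cases} \tag{4.2}
$$
The case $\gamma=1$ is the multiplicative noise model of Baby et al. (2023). For the direction, (4.2) removes their logarithmic factors, allows sparsity and needs only two moments.

We finally compare with the GLS estimator based on the true support and the true values $\sigma(x_i^T\beta)$.

**Theorem 4.2.** *Let $\sigma(t)=|t|^\gamma$, $p=k$ and $n^a\le k\le n^{1-a}$ for a fixed $a>0$, and let $n\to\infty$.*

(a) *If $1/2<\gamma<1$, the GLS estimator has squared direction error $O_P((k/n)^{2\gamma})$. The minimax risk exceeds this rate by a factor of order*
$$
(n/k)^{2(2\gamma-1)(1-\gamma)/(3-2\gamma)}.
$$

(b) *Let $\gamma=1/2$, $\Theta_n=\{\beta:|\|\beta\|_2-1|\le1/\log n\}$ and $L_n=\sqrt{\pi/2}\,k/(n\log(n/k))$. The conditional GLS risk satisfies $\operatorname{tr}(D^{-1})/L_n\to1$ in probability, uniformly on $\Theta_n$. In contrast, for every constant $K>2$,*
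$$
\lim_{n\to\infty}\ \inf_{\tilde\beta}\sup_{\beta\in\Theta_n}\mathrm E\min\big\{\|\tilde\beta-\beta\|_2^2/L_n,\ K\big\}=2 .
$$

The factor two has a simple source. Under Poisson-like variance, every dyadic range of small means carries the same information. The oracle uses all ranges down to $k/n$. A statistician can locate the means only to within about $\sqrt{k/n}$, and so loses half of these ranges.

## 5. APPENDIX: PROOFS

### 5.1. Proof of Lemma 2.1 and Auxiliary Results

Let $\Psi(\Gamma)$ be the inverse of the sum in (2.3). This map is continuous and monotone in the Loewner order. By (2.2), $\Psi(K\Gamma)\preceq A^2K^\gamma\Psi(\Gamma)$ for $K\ge1$. Hence $\Psi(KI)\preceq KI$ and $\Psi(I/K)\succeq I/K$ for large $K$. The iterates started at $KI$ decrease and stay above $I/K$, so they converge to a solution. If $K\ge1$ is minimal with $\Gamma'\preceq K\Gamma$ for two solutions, then applying $\Psi$ gives $K\le A^2K^\gamma$. □

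**Lemma 5.1.** *Let $r\ge1$, let $B\ge4r$ be odd, and let $\xi_1,\dots,\xi_B$ be independent with $\mathrm E\xi_b^2\le v$. Their median $\xi$ satisfies $\mathrm E|\xi|^{2r}\le(8v)^r$.*

*Proof.* If $|\xi|>2u\sqrt v$ with $u\ge1$, at least $B/2$ of the $|\xi_b|$ exceed this level. This has probability at most $2^B(2u)^{-B}=u^{-B}$. Integration gives $\mathrm E|\xi|^{2r}\le2(4v)^r$. □

The next lemma is the basis of the lower bounds. Its construction is modeled on the compound Poisson form of the Tweedie families (Jørgensen (1997)).

**Lemma 5.2.** *Let $\sigma$ satisfy* (i)*, and let $\mu\in\mathbb R$ and $\delta>0$. There are laws $P_t$, $t\in\mathbb R$, with mean $t$ and variance at most $\sigma^2(t)$, and a law $Q$, such that*
$$
\mathrm E\,\mathrm{KL}(P_{\mu+\delta Z}\|Q)\le C\delta^2/V(\mu,\delta).
$$

*Proof.* After rescaling the response we may assume $|\mu|+\delta=1$. With $v=V(\mu,\delta)/A^2$, condition (i) gives $\sigma^2(t)\ge v\min\{1,t^2\}$. Put
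$$
m(t)=2(1+t^2)/v,\qquad h(t)=t/(1+t^2).
$$
Let $P_t$ be the law of $(v/2)\sum_{l\le N}\xi_l$, where $N$ is Poisson with mean $m(t)$ and the $\xi_l\sim N(h(t),h(t)^2)$ are independent of each other and of $N$. This law has mean $t$ and variance $vt^2/(1+t^2)\le\sigma^2(t)$.

Define $Q$ in the same way, with Poisson mean $m(\mu)$ and summands $N(h(\mu),d^2)$, where $d=|h(\mu)|+\delta\in[1/2,1]$. With $y=|h(t)|/d$, the data processing inequality gives
$$
\mathrm{KL}(P_t\|Q)\le\frac{(m(t)-m(\mu))^2}{m(\mu)}+m(t)\Big[\frac{(h(t)-h(\mu))^2}{2d^2}+\frac{y^2-1}2-\log y\Big].
$$
Let $t=\mu+\delta Z$. Since $h$ is $1$-Lipschitz, $|y-1|\le2\delta(1+|Z|)$. Moreover, $(y^2-1)/2-\log y\le C(y-1)^2(1+\log_+(1/y))$. Consequently,
$$
\mathrm{KL}(P_t\|Q)\le C\frac{\delta^2}{v}(1+Z^4)\big(1+\log(1+t^2)+\log_+(1/|t|)\big).
$$
Either $\delta\ge1/2$ or $|\mu|\ge1/2$, so the density of $t$ on $[-1/4,1/4]$ is bounded by an absolute constant. Thus the last factor has a bounded second moment, and the Cauchy–Schwarz inequality completes the proof. □

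We use Fano's inequality in the following form. Suppose an event has probability $P_1$ under the joint law of $(\beta,Y)$ and probability $P_0$ under the product of the marginals. Then the mutual information $\mathrm{MI}$ satisfies
$$
P_1\log(1/P_0)-\log2\le\mathrm{kl}(P_1,P_0)\le\mathrm{MI}(\beta;Y)\le\mathrm E\,\mathrm{KL}(P_{Y|\beta}\|Q) \tag{5.1}
$$
for every law $Q$. Here $\mathrm{kl}$ is the divergence between Bernoulli laws.

### 5.2. Proof of Theorem 3.1

Let $\mu_i=x_i^T\beta$ and $K_j=\lambda_j^{1/\varepsilon}$, so that $K_{j-1}=K_j^{1-\varepsilon}$. We have $\lambda_j\ge qC_0^{1+\varepsilon j}$ and $\max\{q_j,1/\pi_j\}\le32q(96/\varepsilon)^j$. For large $C_0$ it follows that
$$
\max\{C_0,\,q_j,\,1/\pi_j\}\le\lambda_j=K_j^\varepsilon. \tag{5.2}
$$
The constants in (5.3)–(5.8) do not depend on $C_0$.

For the intervals entering a stage, define
$$
\theta_i=v_i/v_i^*,\qquad \chi_i=1\{|m_i-\mu_i|>\varrho_i\}.
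$$
By (iii) and (2.4), the initial intervals contain $\mu_i$ and $x_i^T\beta_0\pm\delta_i$. Together with (2.2), this gives $\chi_i=0$ and $1\le\theta_i\le4A^2n^\kappa\le K_J$ at the start.

All later steps are equivariant under linear changes of coordinates. We may therefore assume $\Gamma=I$. Then $x_i=\delta_iu_i$ with unit vectors $u_i$ satisfying $\sum_i\tau_iu_iu_i^T=I$.

For a block $\mathcal B$ of stage $j$ and a vector $f\ge0$, write
$$
\Phi[f]=\pi_j^{-1}\sum_{i\in\mathcal B}\tau_if_iu_iu_i^T .
$$
Call the block *good* if $I/2\preceq\Phi[1]\preceq2I$. By the matrix Chernoff inequality (Tropp (2012), Theorem 1.1), this fails with probability at most $2k\exp(-\pi_j/(8\max_i\tau_i))$. Let $\mathcal E_j$ be the event that all blocks of stages $J,\dots,j$ are good, and let $\mathcal E=\mathcal E_0$. Since $J\le C+C\log\log n$, all $\pi_j$ are at least $(\log n)^{-C}$. Hence (ii) gives $P(\mathcal E)\ge1-1/n$.

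For a vector $f$ or a matrix $N$ determined by stages $J,\dots,j$, and for $r\ge1$, put
$$
[f]_r=\Big(\frac1k\mathrm E\Big[1_{\mathcal E_j}\sum_i\tau_i|f_i|^r\Big]\Big)^{1/r},\qquad [N]_r=\Big(\frac1k\mathrm E\big[1_{\mathcal E_j}\operatorname{tr}|N|^r\big]\Big)^{1/r}.
$$
For deterministic quantities the indicator is omitted. These norms increase with $r$ and satisfy Hölder's inequality. If $N\succeq0$, and if $f\ge0$ is determined by the stages preceding that of $\mathcal B$, then
$$
\big[(u_i^TNu_i)_i\big]_r\le[N]_r,\qquad [\Phi[f]]_r\le2[f]_r. \tag{5.3}
$$
The first inequality follows from $(u^TNu)^r\le u^TN^ru$. For the second, apply Jensen's inequality along each eigenvector of $\Phi[f]$. On a good block this gives $\operatorname{tr}(\Phi[f]^r)\le2^{r-1}\operatorname{tr}\Phi[f^r]$. Given the preceding stages, each index belongs to $\mathcal B$ with probability at most $2\pi_j$, and (5.3) follows.

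We prove by downward induction that the intervals entering stage $j$ satisfy
$$
[\theta]_{q_j}\le K_j,\qquad [1/\theta]_{q_j}\le K_j,\qquad [\chi]_{q_j}\le K_j^{-6}. \tag{5.4}
$$
The case $j=J$ was shown above. Assume (5.4) for $j$, and write $K=K_j$ and $r=q_j/8$.

*Covariance of a block.* Let $W_i=1+|x_i^T(\beta-\beta_0)|/\delta_i$. The definition of $\mathcal N$ gives $[W^2]_{q_j}\le Cq_j$. By (2.2), $\sigma_i^2(\mu_i)\le A^2W_i^2v_i^*$. Also $\sigma_i^2(\mu_i)\le v_i$ whenever $\chi_i=0$. Therefore
$$
\operatorname{Var}(Y_i)/v_i\le1+A^2\chi_iW_i^2/\theta_i .
$$
Condition on the partition and on the responses of the preceding stages. The fits $\widehat\beta_{\mathcal B}$ of stage $j$ are then independent and unbiased. With $H=\Phi[1/\theta]$ we have $\pi_jG_{\mathcal B}=H^{-1}$ and
$$
\pi_j\operatorname{Cov}(\widehat\beta_{\mathcal B})\preceq H^{-1}+\Delta,\qquad \Delta=A^2H^{-1}\Phi[\chi W^2\theta^{-2}]H^{-1}. \tag{5.5}
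$$
The matrix Cauchy–Schwarz inequality gives $H^{-1}\preceq\Phi[1]^{-1}\Phi[\theta]\Phi[1]^{-1}$. By (5.3), (5.4) and Hölder's inequality,
$$
[H]_{q_j}\le2K,\qquad [H^{-1}]_{q_j}\le8K,\qquad [\Delta]_{q_j/6}\le Cq_jK^{-2}. \tag{5.6}
$$
Put $\psi_i=(u_i^THu_i)(u_i^T\Delta u_i)$. Then $[\psi]_r\le Cq_j/K\le C$. Since $(u_i^THu_i)(u_i^TH^{-1}u_i)\ge1$, the conditional variance of $x_i^T\widehat\beta_{\mathcal B}$ is at most $(1+\psi_i)x_i^TG_{\mathcal B}x_i$.

*The new intervals.* Let $j\ge1$. For the updated intervals put $S_i=\varrho_i/\delta_i$ and $U_i=|m_i-\mu_i|/\varrho_i$. Then
$$
S_i^2=\frac{\lambda_j^2}{\pi_j}\max_{\mathcal B}u_i^TH^{-1}u_i,
$$
and $S_i^{-2}\le u_i^THu_i$ for any of the blocks. A maximum over the blocks increases a bound on $[\,\cdot\,]_r$ by at most the factor $B_j^{1/r}\le C$. Apply Lemma 5.1 conditionally, with $v=(1+\max_{\mathcal B}\psi_i)/\lambda_j^2$. Using (5.2) and (5.6), we obtain
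$$
[S^2]_r\le CK^{1+3\varepsilon},\qquad [S^{-2}]_r\le2K,\qquad [U^2]_r\le CK^{-2\varepsilon}. \tag{5.7}
$$
Let $\theta',\chi'$ be the updated quantities. Applying (2.2) in both directions gives
$$
\theta_i'\le A^2(W_i+S_i+S_iU_i)^{2\gamma},\qquad 1/\theta_i'\le A^2(1+U_i+W_i/S_i)^{2\gamma}.
$$
By Hölder's inequality and $\gamma=1-5\varepsilon$,
$$
\max\{[\theta']_{r/2},\,[1/\theta']_{r/2}\}\le CK^{(1+3\varepsilon)\gamma}\le CK^{1-2\varepsilon}. \tag{5.8}
$$
Choose $C_0$ larger than the constants in (5.7) and (5.8). By (5.2), the right-hand side of (5.8) is then at most $K^{1-\varepsilon}=K_{j-1}$, and we have $q_{j-1}\le r/2$. Finally, $\chi_i'\le U_i^{2r}$ and $r/q_{j-1}=6/\varepsilon$, so
$$
[\chi']_{q_{j-1}}\le[U^2]_r^{6/\varepsilon}\le K^{-6}\le K_{j-1}^{-6}.
$$
This proves (5.4) for $j-1$.

*The last stage.* For $j=0$, (5.5) and (5.6) show that the conditional covariance $\Sigma$ of $\widehat\beta$ satisfies $[\Sigma]_q\le CK_0\le Cq^{1/\varepsilon}$. Now (3.1) follows from $\mathrm E[1_{\mathcal E}\operatorname{tr}\Sigma]\le k[\Sigma]_q$, and (3.2) follows from $\mathrm E[1_{\mathcal E}\lambda_{\max}(\Sigma)]\le k^{1/q}[\Sigma]_q$. □

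### 5.3. Proof of Theorem 3.2

We combine Lemma 5.2 with a volume form of Fano's method (compare Ma and Wu (2013)). Draw $\beta\sim N(\beta_0,\Gamma)$. Given $\beta$, draw the $Y_i$ independently from the laws $P_{x_i^T\beta}$ of Lemma 5.2, constructed for $(\sigma_i,x_i^T\beta_0,\delta_i)$. Then $\mathrm{MI}(\beta;Y)\le C\sum_i\tau_i=Ck$.

The prior density is at most $(2\pi)^{-k/2}\det(\Gamma)^{-1/2}$, and the Euclidean unit ball has volume at most $(2\pi e/k)^{k/2}$. Hence every $M$-ball of squared radius $ck\det(M\Gamma)^{1/k}$ has prior mass at most $(ec)^{k/2}$. For small $c$, inequality (5.1) shows that the ball centered at $\tilde\beta$ contains $\beta$ with probability at most $1/4$.

Since $\mathrm Ee^{Z^2/4}=\sqrt2$, Markov's inequality gives $P(\beta\notin\mathcal N)<1/4$. The assertion follows. □

### 5.4. Proof of Theorem 3.3

We may assume $\Gamma=I$ and $\|\alpha\|_2=1$.

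For (a), apply Theorem 3.2 to
$$
\tilde\beta=\beta_0+(\tilde a-\alpha^T\beta_0)\alpha,\qquad M=\eta(I-\alpha\alpha^T)+\eta^{1-k}\alpha\alpha^T .
$$
Here $\det M=1$, and (2.4) gives $\|\tilde\beta-\beta\|_M^2\le8k\eta+\eta^{1-k}(\tilde a-\alpha^T\beta)^2$. Taking $\eta=c/16$ proves the claim.

For (b), let $z_i=\sqrt{\tau_i}\,u_i$. The Gram matrix $L=(z_i^Tz_l)$ is a projection of rank $k$. Draw $\mathcal R\subset\{1,\dots,n\}$ with probability $2^{-k}\det L_{\mathcal R}$. This is the determinantal process with marginal kernel $L/2$ (Kulesza and Taskar (2012)). Its indicators $\xi_i$ have means $\tau_i/2$ and covariance matrix
$$
\operatorname{diag}(\tau_i/2)-\tfrac14L\circ L\preceq\operatorname{diag}(\tau_i/2).
$$
Let $d$ be the distance from $\alpha$ to the span of $\{z_i:i\in\mathcal R\}$. The Cauchy–Binet formula gives the known identity (see Dereziński et al. (2020))
$$
\mathrm Ed^2=2^{-k}\{\det(2I+\alpha\alpha^T)-\det(2I)\}=1/2 .
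$$
As $d\le1$, it follows that $P(d\ge1/2)\ge1/3$.

Choose $\eta\le1/3$ with $8A^2(3\eta)^{2-2\gamma}\le1$. Put $c_i=0$ if $|x_i^T\beta_0|\le2\eta\delta_i$, and $c_i=x_i^T\beta_0$ otherwise. With $t_i=x_i^T\beta$, define
$$
Y_i=c_i+2(t_i-c_i)\xi_i/\tau_i .
$$
Then $\mathrm EY_i=t_i$ and $\operatorname{Cov}(Y)\preceq\operatorname{diag}(2(t_i-c_i)^2v_i^*/\delta_i^2)$.

Consider the set of $\beta$ with $|x_i^T(\beta-\beta_0)|\le\eta\delta_i$ for all $i$. It is contained in $\mathcal N$. On this set, condition (i) gives the following bounds.

- If $c_i=0$, then $|t_i|\le3\eta\delta_i$ and $|t_i|^{2\gamma}v_i^*\le A^2(2\delta_i)^{2\gamma}\sigma_i^2(t_i)$.
- Otherwise, $|t_i-c_i|\le\eta\delta_i$ and $v_i^*\le A^2(2/\eta)^{2\gamma}\sigma_i^2(t_i)$.

In both cases the required covariance bound holds.

Draw $\beta\sim N(\beta_0,\rho^2I)$ independently of $\mathcal R$, where $\rho^2=\eta^2/(2\log(48n))$. It leaves the above set with probability at most $1/24$. Given $\mathcal R$ and $Y$, the variable $\alpha^T\beta$ is normal with variance $\rho^2d^2$. Hence $|\tilde a-\alpha^T\beta|\ge\rho/4$ with probability at least $1/6$. Since $1/6-1/24=1/8$, the proof is complete. □

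### 5.5. Proof of Theorem 4.1

Condition (i) and $\sigma(1)=1$ give
$$
c\min\{1,|t|+r\}^2\le V(t,r)\le C(1+|t|+r)^2. \tag{5.9}
$$
Thus $\mathcal I(1)\asymp1$. Put $\varphi(r)=r^2\mathcal I(r)$. We claim that
$$
\varphi(r)\le C(r/r')\,\varphi(r')\qquad(0<r\le r'\le1). \tag{5.10}
$$
Indeed, (i) gives $V(t,r')\le A^2V(t,r)\{(|t|+r')/(|t|+r)\}^2$. The last factor is at most $4$ for $|t|>r'$, and its average over $[-r',r']$ is at most $4r'/r$. On that interval, $V(\cdot,r')$ and the normal density vary only by bounded factors. Hence $\mathcal I(r)\le C(r'/r)\mathcal I(r')$, which is (5.10). In particular $\varphi(r)\le Cr$, and $r_n$ exists by continuity.

*One step.* Let a unit vector $\tilde\omega$ and a radius $r\in(0,1]$ be given, and let $d=\|\tilde\omega-\omega\|_2$. Decompose
$$
x=t\tilde\omega+z,\qquad \beta=\rho\tilde\omega+g,\qquad z,g\perp\tilde\omega .
$$
Then $t$ and $z$ are independent, and $\|g\|_2\le2d$. With $w(t)=1/(V(t,r)\mathcal I(r))$ we have
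$$
\mathrm Ew(t)=1,\qquad \mathrm E[tY]=\rho,\qquad \mathrm E[w(t)zY]=g .
$$
By (i) and (5.9),
$$
\mathrm E[Y^2\mid x]\le CV(t,r)\{1+t^2+(z^Tg)^2/r^2\},\qquad \mathrm E[w(t)t^2]\le C.
$$
Thus every coordinate of $w(t)zY$ has second moment at most $C(r^2+d^2)/\varphi(r)$. Also $\mathrm E(tY)^2\le C$.

Let $\ell=2\log(ep/k)$ and let $B$ be the smallest odd integer with $B\ge4\ell$. Take $B$ blocks of $N$ fresh observations. Estimate $\rho$ and each coordinate of $g$ by the median of the block means, and denote the errors by $e_0$ and $e$. Write $\|e\|_*^2$ for the sum of the $\min\{2k,p\}$ largest $e_l^2$. By Hölder's inequality, $\|e\|_*^2\le(2k)^{1-1/\ell}(\sum_l|e_l|^{2\ell})^{1/\ell}$. Lemma 5.1 therefore gives
$$
\mathrm Ee_0^4\le\frac C{N^2},\qquad \mathrm E\|e\|_*^2\le\frac{Ck(r^2+d^2)}{N\varphi(r)}. \tag{5.11}
$$
The vector $\bar\beta=\widehat\rho\,\tilde\omega+\widehat g$ satisfies
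$$
\bar\beta=(\|\beta\|_2+e_0)\omega+e_0(\tilde\omega-\omega)+e. \tag{5.12}
$$
Keep the $k$ entries of $\bar\beta$ of largest modulus and normalize, which gives $\omega^+$ (any unit vector if $\bar\beta=0$). For every $k$-sparse vector $f$, the thresholded vector is within $2\|\bar\beta-f\|_*$ of $f$. Taking for $f$ the first term of (5.12), we get
$$
\|\omega^+-\omega\|_2^2\le C(e_0^2d^2+\|e\|_*^2)+4\cdot1\{|e_0|>1/2\}.
$$
For $N=\lceil C_2k/\varphi(r)\rceil$ with $C_2\ge1$, (5.11) and $\varphi(r)\le Cr$ yield
$$
\mathrm E\|\omega^+-\omega\|_2^2\le C(r^2+d^2)/C_2 .
$$

*Upper bounds.* Start from any unit vector, and perform the step with $r=2^{-j}$, $j=0,1,\dots$, as long as $2^{-j}\ge C_3r_n$. For large $C_2$, induction shows that the input of step $j$ has mean squared error at most $4\cdot4^{-j}$. By (5.10), the number of observations used is at most
$$
CC_2s\sum_j\frac1{\varphi(2^{-j})}\le\frac{CC_2n}{C_3}\le\frac n2
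$$
for large $C_3$. This proves the upper bound in (a).

For (b), compute $\bar\beta$ once more from the remaining observations, with $r=r_n$, $\ell=2\log(ep)$ and $N\asymp n/\log(ep)$. From $\varphi(r)\le Cr$ we get $r_n^2\le C/\mathcal I(r_n)$ and $\mathcal I(r_n)\le Cn/s\le CN$. Lemma 5.1 then gives
$$
P(|e_0|>1/2)+\mathrm E\|e_0(\tilde\omega-\omega)+e\|_\infty^2\le\frac{C}{N\mathcal I(r_n)} .
$$
Threshold $\bar\beta$ at $b/4$. The claim follows from (5.12) and Markov's inequality.

*Lower bounds.* There is a set of $m\ge\max\{2,e^{cs}\}$ unit vectors $u\in\{0,\pm(k-1)^{-1/2}\}^{p-1}$ with mutual distances at least $c$ (Massart (2007), Lemmas 4.7 and 4.10). Draw $u$ uniformly from this set and let $\beta=(1,\delta u^T)^T$, where $\delta=\eta r_n$ and $\eta\le1$.

Given $x_i$, draw $Y_i$ from the law $P_{x_i^T\beta}$ of Lemma 5.2, constructed for $(\sigma,x_{i1},\delta)$. For each $u$, the conditional law of $x_i^T\beta$ given $x_{i1}$ is $N(x_{i1},\delta^2)$. Hence the mutual information between $u$ and the sample is at most $Cn\varphi(\delta)\le C\eta s$.

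We have $\mathrm{kl}(3/4,1/m)\ge c\log m$. For small $\eta$, inequality (5.1) therefore shows that $u$ cannot be identified with probability greater than $3/4$. The directions of the candidates are $c\delta$-separated, which proves (a). Their sign vectors are distinct and their nonzero entries have modulus at least $\delta/\sqrt k$. Together with (4.1), this proves (b). □

### 5.6. Proof of Theorem 4.2

Rotate the coordinates so that $\omega$ is the first unit vector. Write $x_i=(t_i,z_i^T)^T$ and put
$$
D_r=\sum_{|t_i|>r}|t_i|^{-2\gamma}x_ix_i^T,\qquad m_r=n\,\mathrm E\big[|Z|^{-2\gamma}1\{|Z|>r\}\big].
$$
Let the subscript $\perp$ denote the lower right block of size $k-1$. We first show that, if $r\to0$ and $kr^{-2\gamma}=o(m_r)$, then
$$
\lambda_{\max}(D_r)=(1+o_P(1))m_r,\qquad \|m_r(D_r^{-1})_\perp-I\|_{\rm op}=o_P(1),\qquad (D_r^{-1})_{11}=O_P(1/n). \tag{5.13}
$$

Let $\mathbf Z$ have rows $z_i^T$, and let $N\succeq0$ be independent of $\mathbf Z$. Lemma 1 of Laurent and Massart (2000) and a net argument give
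$$
\|\mathbf Z^TN\mathbf Z-\operatorname{tr}(N)I\|_{\rm op}\le C\big\{(k\|N\|_{\rm op}\operatorname{tr}N)^{1/2}+k\|N\|_{\rm op}\big\}
$$
with probability at least $1-2e^{-k}$. The block $(D_r)_\perp$ has this form, with $N$ the diagonal matrix of weights. So does the Schur complement $((D_r^{-1})_\perp)^{-1}$, with $N$ reduced by a positive semidefinite matrix of rank one. In both cases $\|N\|_{\rm op}\le r^{-2\gamma}$, and Chebyshev's inequality gives $\operatorname{tr}N=(1+o_P(1))m_r$.

Furthermore, $(D_r)_{11}=O_P(n)=o_P(m_r)$. The rows with $1\le|t_i|\le2$ give $D_r\succeq cnI$ with probability tending to one. This proves (5.13).

*Part* (a). Here $m_r\asymp nr^{1-2\gamma}$ and $D\succeq D_r/4$. By (5.13), the squared direction error of GLS is $O_P(k/m_r)$ whenever $r\to0$ and $nr/k\to\infty$. This divergence can be arbitrarily slow, so the error is $O_P((k/n)^{2\gamma})$. Comparison with (4.2) gives the stated factor.

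*Part* (b), *the oracle.* Now $m_r\sim n\sqrt{2/\pi}\log(1/r)$. For $r=k/(n\sqrt{\log n})$, (5.13) applies and $k/m_r\sim L_n$. The matrix $\|\beta\|_2D-D_r$ is positive semidefinite, and its rank is $O_P(nr)=o_P(k)$. The first fact gives $\operatorname{tr}D^{-1}\le(1+o_P(1))L_n$. By the second, all but $o_P(k)$ eigenvalues of $D$ are at most $(1+o_P(1))m_r$, which gives the reverse inequality.

*The upper bound.* Let $\bar\beta$ be the least squares fit on the first $\lceil n/\log n\rceil$ observations. Its error is $O_P(\sqrt{k\log n/n})$, uniformly in the model. Put $\varrho=\sqrt{k/n}\log^2n$. With probability tending to one, all remaining rows satisfy $|x_i^T(\bar\beta-\beta)|\le\varrho$, and then
$$
|x_i^T\beta|\le v_i:=|x_i^T\bar\beta|+\varrho\le|x_i^T\beta|+2\varrho .
$$
Fit these rows by least squares with weights $1/v_i$. The fit is conditionally unbiased. Its conditional covariance is at most $(1+o(1))D_r^{-1}$, where $r=\varrho\log n$ and $D_r$ is formed from the remaining rows. Since $\log(1/r)\sim\frac12\log(n/k)$, (5.13) bounds the conditional risk by $(2+o_P(1))L_n$. The loss is truncated, so the exceptional events contribute $o(1)$.

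*The lower bound.* Let $t_i=x_{i1}$ and $h=1/(n\sqrt{\log n})$. Draw $\beta$ from the normal law with mean $(1,0,\dots,0)^T$ and covariance $hI$. Put $\bar\delta=\sqrt{hk}$, $\delta_i=\sqrt h\|x_i\|_2$ and $r=\bar\delta\log^2n$. Generate the responses as follows.

- If $|t_i|>r$, let $Y_i\sim N(x_i^T\beta,(1-1/\log n)|t_i|)$.
- Otherwise, use the laws of Lemma 5.2 constructed for $(\sigma,t_i,\delta_i)$.

With probability tending to one, we have $\beta\in\Theta_n$, and $\delta_i\in[\bar\delta/2,2\bar\delta]$ and $|x_i^T\beta-t_i|\le\bar\delta\log n$ for all $i$. On this event the normal laws obey (2.1). Wherever they violate it, replace them by point masses at $x_i^T\beta$. This gives admissible laws and changes the joint distribution by $o(1)$ in total variation. We may therefore analyze the unmodified experiment.

Condition on the design and on the normal responses. Then $\beta$ is normal with precision matrix
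$$
h^{-1}I+(1+o(1))D_r\preceq(1+o_P(1))\frac{k}{2L_n}I .
$$
Fix $\eta\in(0,1)$. By Anderson's inequality and the lower tail of $\chi^2_k$, every ball of squared radius $(2-\eta)L_n$ has conditional probability at most $e^{-c\eta^2k}$, for all designs in a set of probability tending to one.

The two groups of responses are independent given $\beta$ and the design. By Lemma 5.2, the additional information in the second group is therefore at most
$$
C\sum_{|t_i|\le r}\frac{\delta_i^2}{|t_i|+\delta_i}=O_P(n\bar\delta^2\log\log n)=o_P(k).
$$
The conditional version of (5.1) now gives $P(\|\tilde\beta-\beta\|_2^2\le(2-\eta)L_n)\to0$, uniformly over all estimators. Letting $\eta\to0$ completes the proof. □
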